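# A Short Proof of the Deviation Bounds for Generalized Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that the generalized entropy (GE) of a classifier on a sample is close to its GE on the population. The result is due to Jin, Gim, Lee and Suh, and it is the basis of their PAC guarantee for empirical risk minimization (ERM) under a GE constraint. Their proof splits the index into moments and estimates them separately for each range of the parameter $\alpha$. We differentiate the index as a whole. Each partial derivative is, up to scale, the difference between a slope of a convex function and an average of its slopes, so one estimate covers every $\alpha\ge0$. Both the accuracy-independent and the accuracy-dependent bound follow, with the original constants or smaller ones.

## 1 Introduction

A fairness constraint is imposed on training data, but its purpose is to protect people outside that data. A fairness metric used as a constraint therefore needs a generalization guarantee. Speicher et al. (2018) proposed measuring unfairness by the GE indices of income inequality (Shorrocks 1980). Jin et al. (2022) used GE as a constraint in ERM and bounded the gap between its empirical and true values. Their Theorem 3 does not depend on the accuracy of the classifier, and their Theorem 4 does.

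The obstacle is that empirical GE is not an average of independent terms, since every benefit is divided by the sample mean. Jin et al. handle this by taking the index apart. Their first bound uses four concentration estimates and three cases for $\alpha$. Their second uses a new term-by-term expansion, in four cases, over several pages. We ask whether the index can be left in one piece. It can, because of the same normalization: the normalized benefits have mean one, so they serve as probability weights in the derivative.

The closest work is Jin et al. (2022), which contains the only earlier proof that we know. The statements are theirs. So is the idea of working with the false positive and false negative probabilities and controlling their sum and difference.

The derivative of an inequality index with respect to the distribution is its influence function. Cowell and Victoria-Feser (1996) used it to study robustness, and Kpanzou et al. (2018) give a formula for a family that includes GE. Our derivative formula is a special case, and we claim no novelty for it. What we add is a uniform bound on it and its use for finite samples.

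Combining a Lipschitz estimate with concentration is also a familiar method. Cousins (2021) uses it for malfare, and Prashanth and Bhat (2019) use it for risk measures. Those works concern different functionals.

Our contributions are as follows. (i) We derive both deviation bounds of Jin et al. from one gradient computation and two textbook inequalities. (ii) We obtain a single constant for all $\alpha$, and a single event on which the VC bound holds for all hypotheses and all $\alpha$. (iii) The same computation gives the general-$\alpha$ bound in their appendix. For $0<\alpha<1$ that bound is false as printed, and we prove it with one term corrected.

## 2 Problem Formulation

### 2.1 Definition of Generalized Entropy Index

For $\alpha\ge0$ and $x>0$, let

$$
f_\alpha(x)=\begin{cases}-\ln x&\text{if }\alpha=0,\\ x\ln x&\text{if }\alpha=1,\\ \dfrac{x^\alpha-1}{\alpha(\alpha-1)}&\text{otherwise.}\end{cases}
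$$

In all three cases, $f_\alpha''(x)=x^{\alpha-2}$. The GE of a positive random variable $b$ is $\mathsf E f_\alpha(b/\mathsf Eb)$. It does not change when $b$ is multiplied by a positive constant.

### 2.2 Applying GE to Algorithmic Fairness

Let $S$ consist of $n$ independent draws from a distribution $P$ on $\mathcal X\times\{0,1\}$. A hypothesis $h:\mathcal X\to\{0,1\}$ has true error $R_{\mathcal X}(h)$ and empirical error $R_S(h)$. It gives the individual $(\boldsymbol x,y)$ the benefit

$$
b_h=a\,(h(\boldsymbol x)-y)+c,\qquad a>0,\quad c-a\ge1 .
$$

We write $I_\alpha(h,P)$ for the GE of $b_h$ under $P$, and $I_\alpha(\boldsymbol b_h;n)$ for its GE under the empirical distribution of $S$. The quantity to be bounded is

$$
\Delta_\alpha(h)=\big|I_\alpha(h,P)-I_\alpha(\boldsymbol b_h;n)\big|.
$$

Throughout,

$$
r=\frac ca>1,\qquad \rho=\frac{r+1}{r-1},\qquad K_\alpha=\int_{r-1}^{r+1}s^{\alpha-2}\,ds .
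$$

Since $c-a\ge1$, we have $\rho=\frac{c+a}{c-a}\le ar+a$.

Let $\mathcal H$ be a hypothesis class of VC dimension $d$. When $d$ appears in a bound, we make the usual assumptions of measurability and $1\le d\le n$. The following are the only results that we quote without proof.

**Theorem 1 (Standard bounds).** *Let $0<\eta<1$. Each statement below holds with probability at least $1-\eta$.*

*(a) The average of $n$ i.i.d. $\{0,1\}$-valued variables is within $\sqrt{\ln(2/\eta)/(2n)}$ of its expectation.*

*(b) All $h\in\mathcal H$ satisfy*
$$
|R_{\mathcal X}(h)-R_S(h)|\le\sqrt{\frac{2d\ln(en/d)}{n}}+\sqrt{\frac{\ln(2/\eta)}{2n}} .
$$

Part (a) is the inequality of Hoeffding (1963). Part (b) is the one-sided Corollary 3.19 of Mohri et al. (2018), applied with failure probability $\eta/2$ to the labels $y$ and again to the labels $1-y$.

## 3 Deviation Bounds of Empirical Fairness

After division by $a$, the benefit is $r+1$ for a false positive, $r-1$ for a false negative, and $r$ for a correct prediction. If the two kinds of error have probabilities $p$ and $q$, the GE is

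$$
F_\alpha(p,q)=p\,f_\alpha\Big(\frac{r+1}{\mu}\Big)+(1-p-q)\,f_\alpha\Big(\frac r\mu\Big)+q\,f_\alpha\Big(\frac{r-1}{\mu}\Big),\qquad \mu=r+p-q .
$$

This function is smooth wherever $\mu>0$. In particular, it is smooth on the triangle $T=\{p,q\ge0,\ p+q\le1\}$, where $\mu\ge r-1$.

Let $p_h=P[h(\boldsymbol x)=1,\,y=0]$ and $q_h=P[h(\boldsymbol x)=0,\,y=1]$, and let $\hat p_h,\hat q_h$ be the corresponding sample frequencies. Then $\Delta_\alpha(h)=|F_\alpha(p_h,q_h)-F_\alpha(\hat p_h,\hat q_h)|$. Put

$$
W(h)=|p_h-\hat p_h|+|q_h-\hat q_h| .
$$

The next lemma replaces the moment estimates of the original proof. Its proof is in Appendix A.

**Lemma 1.** *For every $\alpha\ge0$, both partial derivatives of $F_\alpha$ are at most $K_\alpha/\mu^\alpha$ in absolute value on $T$. Hence, if $\mu\ge m>0$ at both $(p_h,q_h)$ and $(\hat p_h,\hat q_h)$, then*
$$
\Delta_\alpha(h)\le\frac{K_\alpha}{m^\alpha}\,W(h).
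$$

It remains to bound $W(h)$, which does not involve $\alpha$. Hoeffding's inequality does this for one hypothesis (Appendix B).

**Theorem 2.** *Fix $h$ and $0<\delta<1$. With probability at least $1-\delta$, for all $\alpha\ge0$,*
$$
\Delta_\alpha(h)\le\frac{2K_\alpha}{(r-1)^\alpha}\sqrt{\frac1{2n}\ln\frac4\delta}\le\psi_\alpha\sqrt{\frac1{2n}\ln\frac4\delta},
$$
*where*
$$
\psi_\alpha=\begin{cases}\dfrac2{r-1}+\ln\rho&\text{if }\alpha=0,\\[2mm] \dfrac{2+4\ln(ar+a)}{r-1}+\ln\rho&\text{if }\alpha=1,\\[2mm] \dfrac{\big(1+\frac{2\alpha}{r-1}\big)\rho^\alpha-1}{|\alpha(\alpha-1)|}&\text{otherwise.}\end{cases}
$$

The bound with $\psi_\alpha$ is Theorem 3 of Jin et al. As in their proof, $h$ is chosen before the sample is drawn. This is necessary, because the bound has no complexity term (Appendix E.1).

The new constant depends only on $r$ and $\alpha$. It is continuous in $\alpha$, whereas $\psi_\alpha$ diverges as $\alpha$ approaches $1$. For fixed $\alpha$ and large $r$ it is asymptotic to $4/r^2$, whereas $\psi_\alpha$ has order at least $1/r$. For $a=5$ and $c=10$, a setting from the experiments of Jin et al., the values are:

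| | $\alpha=0$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| $\psi_\alpha$ | 3.10 | 13.93 | 22 |
| $2K_\alpha/(r-1)^\alpha$ | 1.33 | 2.20 | 4 |

The VC inequality bounds $W(h)$ for all hypotheses together (Appendix C). Write

$$
\varepsilon=\sqrt{\frac{8d\ln(2en/d)+8\ln(8/\delta)}{n}},\qquad u=r-R_S(h),\qquad v=u-\varepsilon .
$$

Jin et al. denote $\varepsilon$ by $\varepsilon_2$.

**Theorem 3.** *Let $0<\delta<1$. With probability at least $1-\delta$, the following hold simultaneously for all $h\in\mathcal H$.*

*(i) For all $\alpha\ge0$,*
$$
\Delta_\alpha(h)\le\frac{K_\alpha\,\varepsilon}{\max(r-1,v)^\alpha}.
$$

*(ii) If $R_S(h)<\frac12$ and $\varepsilon<\frac15$, then $\Delta_\alpha(h)\le\tilde\psi_\alpha\,\varepsilon$ for $\alpha\in\{0,1,2\}$, where*
$$
\tilde\psi_0=\frac1v+\ln\frac r{r-1},\qquad
\tilde\psi_1=\frac1v\Big[1+\frac{r\,(1+2\ln(ar+a))}{u}\Big],
$$
$$
\tilde\psi_2=\Big(\frac ru\Big)^2\Big[\frac1r+\frac3{r^2}+\frac1u\Big(12+\frac{3R_S(h)}{2r}\Big)\Big].
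$$
*For $\alpha\in\{0,1\}$, it is enough to assume $v>0$.*

Part (ii) is Theorem 4 of Jin et al. Their argument controls the mean benefit for one hypothesis at a time. Here a single event serves the whole class, so the bound applies to a hypothesis selected from the data. Appendix D treats their extension of (ii) to other values of $\alpha$.

## 4 FERM-GE

The fair ERM problem of Jin et al., called FERM-GE, minimizes $R_S(h)$ over $h\in\mathcal H$ subject to $I_\alpha(\boldsymbol b_h;n)\le\gamma$. Let $h^*$ be a solution, and put $\zeta=K_\alpha\varepsilon/(r-1)^\alpha$.

On the event used to prove Theorem 3, every $h\in\mathcal H$ has $\Delta_\alpha(h)\le\zeta$ and $|R_{\mathcal X}(h)-R_S(h)|\le W(h)\le\varepsilon$. Every $h$ with $I_\alpha(h,P)\le\gamma-\zeta$ is then feasible, so $R_S(h^*)\le R_S(h)$. Thus, with probability at least $1-\delta$,

$$
I_\alpha(h^*,P)\le\gamma+\zeta,\qquad
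R_{\mathcal X}(h^*)\le\inf_{h\in\mathcal H:\ I_\alpha(h,P)\le\gamma-\zeta}R_{\mathcal X}(h)+2\varepsilon .
$$

For finite $d$, both $\varepsilon$ and $\zeta$ tend to zero as $n$ grows, at a rate independent of $P$.

## 5 Summary

The GE of a binary classifier is a Lipschitz function of its two error probabilities, with a constant given by one formula for all $\alpha$. The deviation bounds of Jin et al. follow from this and from standard estimates for those two probabilities.

## A Proof of Lemma 1

Write $f=f_\alpha$. Let $X$ be the normalized benefit, which takes the values $\frac{r+1}\mu,\frac r\mu,\frac{r-1}\mu$ with probabilities $p,\ 1-p-q,\ q$. Set $A=\mathsf E[Xf'(X)]$. Since $\partial_p\mu=1$ and $\partial_q\mu=-1$, the chain rule gives

$$
\partial_pF_\alpha=f\Big(\frac{r+1}\mu\Big)-f\Big(\frac r\mu\Big)-\frac A\mu,\qquad
-\partial_qF_\alpha=f\Big(\frac r\mu\Big)-f\Big(\frac{r-1}\mu\Big)-\frac A\mu. \tag{1}
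$$

By the mean value theorem, each right side equals $(f'(\xi)-A)/\mu$ for some $\xi$ in $J=\big[\frac{r-1}\mu,\frac{r+1}\mu\big]$.

Because $X>0$ and $\mathsf EX=1$, the number $A$ is a weighted average of values of $f'$ on $J$. As $f'$ is increasing, both $f'(\xi)$ and $A$ lie between the values of $f'$ at the endpoints of $J$. Therefore

$$
\frac{|f'(\xi)-A|}{\mu}\le\frac1\mu\int_Jf''(x)\,dx=\frac1\mu\int_Jx^{\alpha-2}\,dx=\frac{K_\alpha}{\mu^\alpha}.
$$

For the second claim, integrate the gradient along the segment from $(\hat p_h,\hat q_h)$ to $(p_h,q_h)$. The segment lies in $T$, and the affine function $\mu$ is at least $m$ on it. ∎

## B Proof of Theorem 2

Apply Theorem 1(a) with $\eta=\delta/2$ to $\hat p_h$ and to $\hat q_h$. With probability at least $1-\delta$, we get $W(h)\le2\sqrt{\ln(4/\delta)/(2n)}$. Lemma 1 with $m=r-1$ gives the first inequality.

For the second, rescale the integral:

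$$
\frac{2K_\alpha}{(r-1)^\alpha}=\frac2{r-1}\int_1^\rho s^{\alpha-2}\,ds .
$$

The last integral is less than $1$ for $\alpha=0$. It equals $\ln\rho\le\ln(ar+a)$ for $\alpha=1$. Otherwise it equals $|\rho^{\alpha-1}-1|/|\alpha-1|\le\rho^\alpha/|\alpha-1|$. In each case, the stated bound times $\frac2{r-1}$ is at most $\psi_\alpha$; the last case uses $\rho^\alpha-1\ge0$. ∎

## C Proof of Theorem 3

**Lemma 2.** *With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy $W(h)\le\varepsilon$.*

*Proof.* We have $p_h+q_h=R_{\mathcal X}(h)$ and $p_h-q_h=\mathsf Eh(\boldsymbol x)-\mathsf Ey$, and likewise on the sample. Note that $\mathsf Eh(\boldsymbol x)$ is the error of $h$ when every label is replaced by $0$.

Put $\varepsilon_0=\sqrt{2d\ln(en/d)/n}$ and $\varepsilon_1=\sqrt{\ln(6/\delta)/(2n)}$, and apply Theorem 1 three times with $\eta=\delta/3$. With probability at least $1-\delta$, the sample estimates all $R_{\mathcal X}(h)$ and all $\mathsf Eh(\boldsymbol x)$ to within $\varepsilon_0+\varepsilon_1$, and $\mathsf Ey$ to within $\varepsilon_1$. Since $|s|+|t|=\max(|s+t|,|s-t|)$,

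$$
W(h)\le\varepsilon_0+2\varepsilon_1\le\sqrt{2\varepsilon_0^2+8\varepsilon_1^2}=\sqrt{\frac{4d\ln(en/d)+4\ln(6/\delta)}{n}}\le\varepsilon. \qquad ∎
$$

Work on this event. Let $(p_t,q_t)=(1-t)(\hat p_h,\hat q_h)+t(p_h,q_h)$ for $0\le t\le1$. The corresponding mean satisfies

$$
\mu_t\ge r-\hat q_h-tW(h)\ge u-t\varepsilon\ge v. \tag{2}
$$

Lemma 1 with $m=\max(r-1,v)$ now proves (i). For (ii), the assumptions give $v>0$, and we only have to read off the constants.

**When $\alpha=0$.** Here $A=-1$, so (1) says $\partial_pF_0=\frac1\mu-\ln\frac{r+1}r$ and $\partial_qF_0=\ln\frac r{r-1}-\frac1\mu$. By (2), both are at most $\tilde\psi_0$ in absolute value on the segment. Hence $\Delta_0(h)\le\tilde\psi_0\varepsilon$.

**When $\alpha=1$.** Apply (i), noting that $K_1/v=(\ln\rho)/v\le\ln(ar+a)/v\le\tilde\psi_1$ because $u\le r$.

**When $\alpha=2$.** From $u>\frac12$ and $\varepsilon<\frac15$ we get $v>\frac35u$. Apply (i), noting that $K_2/v^2=2/v^2<6/u^2\le12r^2/u^3\le\tilde\psi_2$ because $u\le r^2$. ∎

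## D The Accuracy-Dependent Bound for Other Values of $\alpha$

Theorem 3(i) already gives an accuracy-dependent bound for every $\alpha$. For completeness, we also recover the particular constants of Theorem 9 in Appendix E of Jin et al. Its cases $\alpha=0,1$ are contained in Theorem 3(ii). The condition $v>0$ is implicit in their statement. Let

$$
\tau=\Big(1+\frac1r\Big)^\alpha,\qquad C=1+(\tau-1)R_S(h)+(\tau+1)\varepsilon .
$$

**Theorem 4.** *On the event of Lemma 2, for all $h\in\mathcal H$ with $v>0$ and all positive $\alpha\ne1$,*
$$
\Delta_\alpha(h)\le\frac{U_\alpha}{|\alpha-1|}\Big(\frac ru\Big)^\alpha\varepsilon,\qquad
U_\alpha=\begin{cases}\dfrac\tau r+\Big(\dfrac uv\Big)^\alpha\dfrac Cu&\text{if }\alpha>1,\\[3mm] \dfrac{1-(1-1/r)^\alpha}{\alpha}+\dfrac Cv&\text{if }0<\alpha<1.\end{cases}
$$

For $\alpha>1$ this is their bound. For $0<\alpha<1$ they have $1/r$ as the first term of $U_\alpha$. Their last step uses $1-(1-1/r)^\alpha\le\alpha/r$, which holds in the opposite direction in that range. Our constant is the one they reach before that step, and Appendix E.2 shows that the printed one fails.

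*Proof.* Let $D_+=\int_r^{r+1}s^{\alpha-1}ds$, $D_-=\int_{r-1}^rs^{\alpha-1}ds$ and $D=\max(D_+,D_-)$. Let $M=\mathsf E[(\mu X)^\alpha]$, with $X$ as in Appendix A. After multiplication by $\alpha-1$, the two right sides of (1) become

$$
D_\pm\,\mu^{-\alpha}-M\mu^{-\alpha-1}. \tag{3}
$$

We average each term of (3) over the segment $(p_t,q_t)$, using (2). Put $G=\int_0^1(u-t\varepsilon)^{-\alpha-1}dt$, so that $v^{-\alpha}=u^{-\alpha}+\alpha\varepsilon G$.

- The first term averages to at most $Dv^{-\alpha}\le Du^{-\alpha}+r^\alpha CG$, because $\alpha D\le r^\alpha\tau$ and $\tau\varepsilon\le C$.
- The second averages to at most $r^\alpha CG$, because $p_t\le R_S(h)+\varepsilon$ gives $M\le r^\alpha(1+(\tau-1)p_t)\le r^\alpha C$.

Both averages are nonnegative, so their difference is at most the larger one in absolute value. With $W(h)\le\varepsilon$, this gives

$$
|\alpha-1|\,\Delta_\alpha(h)\le\Big(\frac ru\Big)^\alpha\Big(\frac D{r^\alpha}+Cu^\alpha G\Big)\varepsilon .
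$$

Since $\int_0^1(u-t\varepsilon)^{-2}dt=\frac1{uv}$, we have $G\le\max(u^{1-\alpha},v^{1-\alpha})/(uv)$.

For $\alpha>1$, this gives $u^\alpha G\le(u/v)^\alpha/u$, and $D\le(r+1)^{\alpha-1}\le r^\alpha\tau/r$. For $\alpha<1$, it gives $u^\alpha G\le1/v$, and $D=D_-=(r^\alpha-(r-1)^\alpha)/\alpha$. ∎

## E Two Counterexamples

These examples explain the form of the statements above. They are not used in the proofs.

### E.1 Theorem 2 Cannot Hold for All Hypotheses at Once

Let $\boldsymbol x$ be uniform on $2n$ points, let $y=0$, and let $\mathcal H$ contain all classifiers on those points. For any sample, some $h\in\mathcal H$ equals $1$ on exactly $n$ points, none of them sampled. Then $\Delta_\alpha(h)=F_\alpha(\frac12,0)$, a positive number independent of $n$. For large $n$ it exceeds $\psi_\alpha\sqrt{\ln(4/\delta)/(2n)}$.

### E.2 The First Term of $U_\alpha$ Cannot Be $1/r$ for All $0<\alpha<1$

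Let $\mathcal H$ consist of the two constant classifiers, let $h\equiv0$, and let $P[y=1]=\frac12$. Take $\delta=\frac14$ and fix an odd $n$ with $\varepsilon<\frac15$. With probability $\frac12$, we have $R_S(h)=\hat q_h\le\frac12-\frac1{2n}$, and then $v>\frac3{10}$.

Since $F_0(0,q)=\ln(1-q/r)+q\ln\frac r{r-1}$, on this event

$$
\Delta_0(h)\ge\frac1{2n}\ln\frac r{r-1}-\ln2 .
$$

Choose $r$ so close to $1$ that the right side exceeds $2$. This is admissible with $a=1/(r-1)$ and $c=ar$.

As $\alpha\downarrow0$, we have $\Delta_\alpha(h)\to\Delta_0(h)$. The bound with first term $1/r$ tends to $\big(\frac1r+\frac{1+2\varepsilon}v\big)\varepsilon<2$. Since $\hat q_h$ takes finitely many values, a single small $\alpha>0$ violates that bound on the whole event, whose probability is $\frac12>\delta$.
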